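# The Limits of Mixing Scope Experts: A Sharp Scaling Law on Every Undirected Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) of different depths classify different nodes correctly, and an oracle that picks a depth for each node improves as depths are added. We determine how large this effect can be, and how much of it a predictor can be guaranteed to recover. Both answers are governed by

$$\Lambda(K,m)=\min\{\log K,\ \log\log(8/m)\},$$

where $K$ is the number of depths and $m$ is the margin. On every undirected graph, $K$ depths reach margin $m$ on at most $O(\Lambda)$ times the share of nodes that Markov's inequality allows one depth. This factor is attained. If every node has homophily at least $(1+m)/2$ at some unknown depth, the best accuracy guaranteed by the graph is $\frac12+\Theta(m/\Lambda)$.

The underlying result is a sharp endpoint form of the Stein–Rota maximal inequality. It extends Rota's convergence theorem from $L\log L$ to $L(\log\log L)^\alpha$ for every $\alpha>1$. The theorem fails for every $\alpha<1$.

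## 1 Introduction

A GNN benefits from aggregation when a node's neighborhood shares its label. On heterophilous graphs this may happen only several hops away, at a distance that varies from node to node. It is therefore natural to give each node its own depth, or *scope*.

Deng, Zhou, Kannan and Prasanna [1] do this by training one expert per depth and combining the experts with a gate. Part of their evidence is the *oracle ensemble*, which counts a node as correct if at least one expert classifies it correctly. Its accuracy grows sublinearly with the number of depths, and they take this growth as a reason to expect gains from adding experts at test time. Abbahaddou et al. [2] motivate adaptive depth with the same statistic.

Two questions follow. How fast can the oracle improve as scopes are added? And since the oracle reads the test label, what does its success promise to a gate that cannot?

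We answer both without a generative model for the graph. Choosing the best depth at every node produces the maximal function of a random walk. The best general bound we know of for the resulting gain is $\min\{K,\log(1/m)\}$, from the union bound and the theorems of Stein [3] and Rota [4]. Ornstein [5] showed that the gain can be unbounded. Our contributions are as follows.

**A sharp scaling law:** The worst-case gain is $\Theta(\Lambda(K,m))$. This improves both terms of the classical bound exponentially, with matching examples on simple regular graphs.

**The value of personalized homophily:** Suppose every node has a good scope, so that the noise-free oracle is perfect. The accuracy that can be guaranteed is $\frac12+\Theta(m/\Lambda)$. A shallow predictor attains it, and no gate or holdout set improves its order.

**The integrability threshold for reversible chains:** Pointwise convergence holds just above $L\log\log L$ and fails just below it.

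## 2 Preliminaries

Let $G$ be a finite undirected graph on $V$, with nonnegative edge weights and positive degrees. Self-loops are allowed. Let $P$ be the mean-aggregation (random walk) operator, and let $\pi$ be the probability measure proportional to degree. Norms, inner products and accuracies over nodes are taken with respect to $\pi$, which is uniform on regular graphs. The operator $P$ is self-adjoint.

Throughout, $m\in(0,\frac12]$, $K\in\{2,3,\dots,\infty\}$, and $\mathcal T\subseteq\{0,1,2,\dots\}$ is a nonempty set of at most $K$ depths. The letters $c,C$ denote positive absolute constants. Related work is in Appendix A, and all proofs are in Appendix B.

**Higher-order node homophily.** For labels $y\in\{\pm1\}^V$, let $h_t(v)$ be the probability that a $t$-step walk from $v$ ends at a node labeled $y_v$:

$$h_t(v)=\tfrac12\big(1+y_v\,P^ty(v)\big).$$

For $t=1$ this is the usual node homophily.

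**Coverage.** For $f:V\to[0,1]$, define

$$\mathrm{Cov}_{\mathcal T}(f,m)=\pi\{v:\ P^tf(v)\ge m\text{ for some }t\in\mathcal T\}.$$

## 3 Understanding the Oracle Ensemble

### 3.1 What Do Classical Bounds Give?

Aggregation preserves $\|f\|_1$, so one depth covers at most $\|f\|_1/m$ of the graph. We ask by what factor several depths can exceed this.

The union bound gives the factor $K$. On directed graphs this cannot be improved: on a directed cycle of length $K$, a single node with value $m$ covers every node in turn.

On undirected graphs, the Stein–Rota inequality [3, 4] states that

$$\Big\|\sup_{t\ge0}P^{2t}|g|\Big\|_p\le\frac p{p-1}\|g\|_p,\qquad 1<p<\infty.\tag{1}$$

Taking $p=1+1/\log(1/m)$ gives the factor $O(\log(1/m))$, however many depths are used.

### 3.2 A Sharp Scaling Law for Scope Experts

**Theorem 3.1 (Scope scaling law).**

(a) For every undirected graph and every $f:V\to[0,1]$,

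$$\mathrm{Cov}_{\mathcal T}(f,m)\le C\,\Lambda(K,m)\,\frac{\|f\|_1}{m}.\tag{2}$$

(b) For every $K$ and $m$, there are a simple regular graph and $f:V\to[0,1]$ such that $\|f\|_1\le Cm/\Lambda(K,m)$ and $\mathrm{Cov}_{\{1,\dots,K\}}(f,m)=1$.

The theorem applies to nonlinear experts with unrelated parameters.

**Assumption 3.2 (Scope experts).** Node features satisfy $\|X_v\|\le1$ in Euclidean norm. The depth-$t$ expert is any composition of $t$ mean aggregations with node-wise maps $\psi$ satisfying $\|\psi(u)\|\le\|u\|$.

This covers bias-free ReLU versions of SGC and GCN with mean aggregation, once logits are divided by the product of the spectral norms of the weights. Let $\mathrm{Oracle}_m$ be the share of nodes at which some expert with depth in $\mathcal T$ puts the correct logit at least $m$ above all others.

**Corollary 3.3.** Under Assumption 3.2, for any labels and any number of classes,

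$$\mathrm{Oracle}_m\le \frac{C\,\Lambda(K,m)}{m}\sum_v\pi(v)\|X_v\|.$$

Conversely, there are a graph, features of mean norm at most $Cm/\Lambda(K,m)$, and linear experts of depths $1,\dots,K$ such that $\mathrm{Oracle}_m=1$ for *every* binary labeling.

Thus the worst-case gain grows logarithmically in the number of experts. At a fixed margin, its order stops growing once $K$ reaches $\log(8/m)$.

### 3.3 The Endpoint of the Stein–Rota Theorem

Let $P$ now be a reversible Markov kernel on any probability space. Rota's theorem gives almost everywhere convergence of $P^{2t}f$ for $f\in L\log L$ [4], and Ornstein's example shows that $f\in L^1$ is not enough [5]. Theorem 3.1 locates the threshold between them. Write

$$\Phi_\alpha(s)=s\,\big(\log\log(16+s)\big)^\alpha.$$

**Theorem 3.4.**

(a) If $\alpha>1$ and $\int\Phi_\alpha(|f|)\,d\pi<\infty$, then $P^{2t}f$ converges almost everywhere.

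(b) There are a reversible kernel and $f\ge0$ such that $\int\Phi_\alpha(f)\,d\pi<\infty$ for every $\alpha\in[0,1)$, while $\sup_tP^{2t}f=\infty$ almost everywhere.

## 4 What a Gate Can Recover

### 4.1 The Predictor and Its Guarantee

Suppose that we observe a noisy score $x_v$ for each label $y_v\in\{\pm1\}$. Let

$$\rho=\pi\{v:\ h_t(v)\ge(1+m)/2\text{ for some }t\in\mathcal T\}$$

be the share of nodes that have a good scope. We do not know which scope is good for which node.

Put $r=\min\mathcal T$. To classify $v$, take an $r$-step walk from $v$ and output the sign of $P^rx$ at the endpoint. This rule propagates the predictions of one expert, much as the label embeddings of [1] propagate logits.

**Theorem 4.1 (Value of personalized homophily).**

(a) On every undirected graph and for every labeling, this rule has expected accuracy at least

$$\frac12+\frac{c\,\rho\,m}{\Lambda(K,m)}-\nu,\qquad\text{where }\nu=\mathbb E\|P^r(x-y)\|_1.$$

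If $x_v=y_v+\sigma\xi_v$ with independent standard Gaussians $\xi_v$, the graph is simple and $\Delta$-regular, and $r\ge1$, then $\nu\le\sigma/\sqrt\Delta$.

(b) Fix $K,m,\sigma$, take these Gaussian scores, and let $\mathcal T=\{1,\dots,K\}$. There are simple regular graphs of arbitrarily large degree on which every predictor has expected accuracy at most

$$\frac12+\frac{C\,m}{\Lambda(K,m)}+\frac1\sigma$$

for some labeling with $\rho=1$. This holds even if the prediction at $v$ may use the true labels of all other nodes.

For $\sigma\ge\Lambda/m$ and large degree, the two advantages over $\frac12$ agree up to constants. In this regime a node's own score is weak and its neighborhood averages are accurate, so the theorem measures the contribution of the graph.

### 4.2 Discussion and Analysis

**Comparison with a known scope.** If one known depth is good for all nodes, its noise-free expert is perfectly accurate. With two candidate depths, the guaranteed advantage falls to order $m$. It then decays as $m/\log K$ until it reaches $m/\log\log(8/m)$.

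**Reading oracle curves.** The curves in [1, 2] use margin zero. Letting $m\to0$ and $\sigma\to\infty$ in Theorem 4.1(b) shows that a perfect noise-free oracle is compatible with near-chance accuracy for every predictor. The gains of trained gates reported in [1] therefore rest on structure that oracle accuracy alone does not certify.

**Limitations.** The results are worst-case statements for undirected graphs. Corollary 3.3 is informative only when the mean feature norm is small relative to the margin, as with sparse seed labels. We do not settle the case $\alpha=1$ of Theorem 3.4.

## 5 Conclusion

The factor $\min\{\log K,\log\log(8/m)\}$ governs both the coverage that scope experts can add and the accuracy that personalized homophily guarantees. It is optimal up to constants in both problems. It also places the integrability threshold for iterates of reversible Markov operators at the scale $L\log\log L$.

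## Appendix A: Related Work

### A.1 Depth and personalized scoping

Subgroup generalization bounds [8, 1] and sharp analyses of depth [9, 10] work in contextual stochastic block models. They do not bound a node-wise choice of depth on an arbitrary graph. Local bandwidth selection [11] competes with a scale at which all smaller scales also have small bias. That excludes a node that is heterophilous nearby and homophilous farther away.

### A.2 Maximal inequalities

Hopf's theorem [7] gives (2) with factor one if the powers $P^t$ are replaced by their Cesàro averages. For the powers of a general reversible operator, we know of no earlier bound of order $\log K$ or $\log\log(1/m)$.

Our upper bound combines standard tools: Rota's reverse martingale, the second-moment estimate of a hitting probability (see [12]), Rademacher–Menshov splitting, square functions as in [3], and the comparison of a polynomial with its values on a grid [13]. The key step is to control the second moment with the dual of (1).

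In the lower bound, delayed release of mass is Ornstein's idea [5]. A recursion of the form $q\mapsto q-cq^2$ also drives Tao's version of that example [6]. Our construction tolerates a fixed ratio between successive time scales, which is what makes the two bounds match.

## Appendix B: Proofs

### B.1 The upper bound

Put $Q=P^2$. Its spectrum lies in $[0,1]$. Let $(W_t)_{t\ge0}$ be the stationary chain with kernel $Q$.

For disjoint sets $A_i$ with union $A$, and any integers $n_i\ge0$,

$$\Big\|\sum_iQ^{n_i}1_{A_i}\Big\|_2\le2\,\pi(A)^{1/2}.\tag{3}$$

Indeed, pairing the sum with $g$ gives $\sum_i\langle1_{A_i},Q^{n_i}g\rangle\le\langle1_A,\sup_tQ^t|g|\rangle$, and (1) applies with $p=2$.

Call $I_j=[2^j,2^{j+1})$, for $j\ge0$, an *octave*.

**Lemma B.1.** Let $S$ be a finite set of nonnegative integers. Let $(A_t)_{t\in S}$ be disjoint sets with union $A$, and put $N=\sum_{t\in S}1\{W_t\in A_t\}$.

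(i) If $|S|\le2^k$, then $\mathbb EN^2\le(1+4k)\,\pi(A)$.

(ii) If $0\notin S$ and each octave contains at most $2^k$ elements of $S$, then $\mathbb EN^2\le(15+12k)\,\pi(A)$.

*Proof.* (i) For $k=0$ we have $N^2=N$ and $\mathbb EN=\pi(A)$. For the induction step, split $S$ into an earlier part $S'$ and a later part $S''$, each of size at most $2^{k-1}$. Define $N',N'',A',A''$ accordingly, and choose an integer $b$ with $\max S'\le b\le\min S''$. By self-adjointness and (3),

$$\mathbb EN'N''=\Big\langle\sum_{s\in S'}Q^{b-s}1_{A_s},\ \sum_{t\in S''}Q^{t-b}1_{A_t}\Big\rangle\le4\sqrt{\pi(A')\pi(A'')}\le2\pi(A).$$

Hence $\mathbb EN^2\le(1+4(k-1))\pi(A)+4\pi(A)$.

(ii) Set $A_t=\varnothing$ for $t\notin S$. Let $N_j$ count the visits at times in $I_j$. Put $A^{(j)}=\bigcup_{t\in I_j}A_t$ and $a_j=\pi(A^{(j)})$. By (i),

$$\sum_{|i-j|\le1}\mathbb EN_iN_j\le3\sum_j\mathbb EN_j^2\le(3+12k)\,\pi(A).$$

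For $j\ge i+2$, put $b=2^{i+1}$ and

$$g=Q^{2^j-b}\sum_{t\in I_j}Q^{t-2^j}1_{A_t}.$$

Then $\mathbb EN_iN_j=\sum_{s\in I_i}\langle1_{A_s},Q^{b-s}g\rangle$. Telescoping gives, for every $s\in I_i$,

$$Q^{b-s}g\le Q^bg+\sum_{u=0}^{b-1}|Q^u(I-Q)g|.$$

We have $\|(I-Q)Q^n\|_{2\to2}\le1/n$ and $2^j-b\ge2^{j-1}$. By (3), the last sum therefore has $L^2$ norm at most $b\cdot2^{1-j}\cdot2\sqrt{a_j}$. Thus

$$\mathbb EN_iN_j\le\Big\langle1_{A^{(i)}},\sum_{t\in I_j}Q^t1_{A_t}\Big\rangle+2^{3-(j-i)}\sqrt{a_ia_j}.$$

Sum over all pairs with $j\ge i+2$. The first terms total at most $\langle1_A,\sum_tQ^t1_{A_t}\rangle\le2\pi(A)$, by positivity and (3). The second terms total at most $\sum_{\ell\ge2}2^{3-\ell}\pi(A)=4\pi(A)$, by Cauchy–Schwarz. Counting both orders of each pair adds $12\pi(A)$ to the earlier bound. ∎

**Lemma B.2.** Let $S$ satisfy (i) or (ii), and let $B$ be the corresponding constant, $1+4k$ or $15+12k$. In case (ii), $S$ may be infinite. For every $f\ge0$ and $\lambda>0$,

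$$\pi\{v:\ Q^tf(v)\ge\lambda\text{ for some }t\in S\}\le B\|f\|_1/\lambda.$$

*Proof.* By monotone convergence, we may assume that $S$ is finite. Let $A_t$ consist of the nodes for which $t$ is the first element of $S$ with $Q^tf\ge\lambda$. These sets are disjoint, and their union $A$ is the set to be bounded.

By reversibility and the Markov property,

$$Q^tf(W_t)=\mathbb E[f(W_0)\mid W_t,W_{t+1},\dots].$$

This is a nonnegative reverse martingale, and it reaches $\lambda$ whenever $N\ge1$. Doob's inequality gives $\Pr(N\ge1)\le\|f\|_1/\lambda$. By Cauchy–Schwarz and Lemma B.1,

$$\pi(A)^2=(\mathbb EN)^2\le\Pr(N\ge1)\,\mathbb EN^2\le\frac{\|f\|_1}{\lambda}\,B\,\pi(A).\qquad∎$$

The next lemma shows that a few depths in each octave control all the others.

**Lemma B.3.** For each integer $d\ge1$, there is a set $S_d$ of positive integers, with fewer than $8d^2$ elements per octave, that has the following property. For every $f\ge0$ in $L^2$, there is $R\ge0$ with $\|R\|_2\le3^{-d}\|f\|_2$ such that, for all $j$ and all integers $t\in I_j$,

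$$Q^tf\le2\max_{s\in S_d\cap I_j}Q^sf+3R.$$

*Proof.* Let $n$ be the least power of two with $n\ge4d^2$. If $2^j\le n$, include every integer of $I_j$ in $S_d$. The inequality is then immediate for this $j$. Otherwise include the $n$ integers $2^j(1+i/n)$, for $0\le i<n$.

Put $t_j=\frac32\,2^j$ and $\varphi_\ell(s)=s^\ell e^{-s}/\ell!$. For $a\ge0$,

$$e^{-ta}=\sum_{\ell\ge0}(1-t/t_j)^\ell\,\varphi_\ell(t_ja).$$

Let $U_{j,\ell}$ be the function of $Q$ that takes the value $\varphi_\ell(t_ja)$ at the spectral point $e^{-a}$ and vanishes at $0$. For integers $t\in I_j$,

$$Q^tf=\sum_{\ell\ge0}(1-t/t_j)^\ell\,U_{j,\ell}f,\qquad|1-t/t_j|\le\tfrac13.$$

At each node, the terms with $\ell\le d$ form a polynomial $p(t)$ of degree at most $d$. The remainder is bounded in absolute value by

$$R=\sum_{\ell>d}3^{-\ell}\Big(\sum_j|U_{j,\ell}f|^2\Big)^{1/2}.$$

For $\ell\ge1$, the function $u\mapsto\varphi_\ell(e^u)$ is unimodal, is at most $1$, and has integral $1/\ell$. The points $\log t_j$ are spaced $\log 2$ apart. Hence, for every $a\ge0$,

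$$\sum_j\varphi_\ell(t_ja)^2\le1+\frac1{\ell\log2}\le4.$$

The spectral theorem gives $\|R\|_2\le2\sum_{\ell>d}3^{-\ell}\|f\|_2=3^{-d}\|f\|_2$.

On $[2^j,2^{j+1}]$, Markov's polynomial inequality gives $\sup|p'|\le2d^2\,2^{-j}\sup|p|$. Every point of this interval is within $2^j/n$ of the grid, and $2d^2/n\le\frac12$. So $\sup|p|$ is at most twice the maximum of $|p|$ on the grid. Since $|p(t)-Q^tf|\le R$ at the integers of $I_j$, the claim follows. ∎

**Proof of Theorem 3.1(a).** Even depths apply powers of $Q$ to $f$, and odd depths apply powers of $Q$ to $Pf$. Since $0\le Pf\le1$ and $\|Pf\|_1=\|f\|_1$, it suffices to prove (2) for $Q$.

Lemma B.2, case (i), gives the factor $O(\log K)$.

For the other term, let $d=\lceil\log(8/m)\rceil$. Suppose $Q^tf(v)\ge m$ for some $t\ge0$. By Lemma B.3, either $f(v)\ge m$, or $Q^sf(v)\ge m/4$ for some $s\in S_d$, or $R(v)\ge m/6$. By Markov's inequality, Lemma B.2 in case (ii), and Chebyshev's inequality, these events have total measure at most

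$$\frac{\|f\|_1}m+C\log(2d)\,\frac{\|f\|_1}m+\frac{36\cdot9^{-d}\,\|f\|_2^2}{m^2}.$$

Now use $\|f\|_2^2\le\|f\|_1$, $36\cdot9^{-d}\le m$, and $\log(2d)\le C\log\log(8/m)$. ∎

This proof does not use finiteness of $V$. It applies to every reversible Markov kernel on a probability space, with pointwise statements read almost everywhere.

### B.2 The lower bound

Fix $k\ge1$. Define a kernel $H$ on $\{0,1\}^k$ as follows. Draw a level $J\in\{0,\dots,k\}$ with $\Pr(J\ge j)=4^{-j}$ for $0\le j\le k$, and resample coordinates $1,\dots,J$ uniformly. This kernel is symmetric and commutes with translations modulo $2$.

Let $(Y_t)_{t\ge0}$ be the stationary chain with kernel $H$. Give each state $x$ its own time

$$\tau(x)=\sum_{j=1}^kx_j4^j.$$

**Lemma B.4.** $\Pr\big(Y_{\tau(x)}=x\text{ for some }x\big)\le24/k$.

*Proof.* Let $B_j$ be the set of states whose coordinates above $j$ vanish, and let $\Gamma_j=\{(x,\tau(x)):x\in B_j\}$. Let $c_j$ be the probability that $(Y_t,t)$ visits $\Gamma_j$. Then $c_0=2^{-k}$.

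All times in $\Gamma_{j-1}$ are less than $4^j/3$. The set $\Gamma_j$ is the union of $\Gamma_{j-1}$ and a copy $\Gamma'$, obtained by flipping coordinate $j$ and adding $4^j$ to the time. By stationarity and translation invariance,

$$c_j=2c_{j-1}-\Pr(\text{visit both }\Gamma_{j-1}\text{ and }\Gamma').\tag{4}$$

Condition on the path up to its first visit to $\Gamma_{j-1}$. The number $n$ of steps remaining until time $4^j$ lies in $[\frac23\,4^j,\,4^j]$. The largest level drawn in these steps equals $j$ with probability at least

$$(1-4^{-j-1})^n-(1-4^{-j})^n\ge\tfrac34-e^{-2/3}>\tfrac15.$$

On this event, $Y_{4^j}$ is uniform on $B_j$. The conditional probability of then visiting $\Gamma'$ is

$$\Pr(\text{visit }\Gamma_{j-1}\mid Y_0\in B_j)=2^{k-j}\Pr(Y_0\in B_j,\ \text{visit }\Gamma_{j-1}).$$

To bound the last probability, condition on the *last* visit $(x,s)$ to $\Gamma_{j-1}$. By the Markov property and reversibility, $Y_0$ then lies in $B_j$ with probability

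$$H^s(x,B_j)\ge1-s\,4^{-j-1}\ge\tfrac{11}{12}.$$

The probability of visiting both sets is therefore at least $\frac16\,2^{k-j}c_{j-1}^2$.

Put $q_j=2^{k-j}c_j$. Equation (4) gives $0<q_j\le q_{j-1}-q_{j-1}^2/24$, so $1/q_j\ge1/q_{j-1}+1/24$. Hence $c_k=q_k\le24/k$. ∎

**Lemma B.5.** Let $T=4^{k+1}$. There are a finite reversible chain $P$, with rational transition and stationary probabilities, and a function $F$ with

$$0\le F\le T^T,\qquad\|F\|_1\le48/k,$$

such that every state has two consecutive depths $t\in\{1,\dots,2T\}$ at which $P^tF\ge e^{-2}$.

*Proof.* Let $\eta(x)$ be the probability, given $Y_{\tau(x)}=x$, that there was no earlier visit to $\Gamma_k$. Decomposing at the first visit, and using the symmetry of $H$, gives

$$2^{-k}\sum_x\eta(x)=c_k,\qquad\sum_{w:\,\tau(w)\le\tau(x)}H^{\tau(x)-\tau(w)}(x,w)\,\eta(w)=1\quad\text{for every }x.\tag{5}$$

The new chain has states $(x,i)$ with $0\le i\le T$. Put $p=T/(T+1)$.

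- With probability $p$, it moves down to $(x,i-1)$. If $i=0$, it makes an $H$-step in $x$ instead.
- With probability $1-p=p/T$, it moves up to $(x,i+1)$. If $i=T$, it stays put instead.

This chain is reversible for $\pi(x,i)=2^{-k}T^{-i}/Z$, where $Z=\sum_{i=0}^TT^{-i}\ge1$. Define

$$F(w,i)=T^i\,\eta(w)\,1\big\{i-\tau(w)\in\{1,2\}\big\}.$$

Note that $\tau(w)+2\le T$. We have $F\le T^T$, and $\|F\|_1\le2c_k\le48/k$ by (5) and Lemma B.4.

Fix a state $(x,i)$ and $b\in\{1,2\}$, and put $t=i+\tau(x)+b\le2T$. For each $w$ with $\tau(w)\le\tau(x)$, consider the following paths of length $t$. They move down $i$ times, make $\tau(x)-\tau(w)$ $H$-steps ending at $w$, and move up $\tau(w)+b$ times. Their total probability is

$$p^t\,T^{-\tau(w)-b}\,H^{\tau(x)-\tau(w)}(x,w),$$

and $F$ equals $T^{\tau(w)+b}\eta(w)$ at their endpoint. Summing over $w$ and using (5) gives $P^tF(x,i)\ge p^t\ge(1+1/T)^{-2T}\ge e^{-2}$. ∎

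**Lemma B.6.** For all $K$ and $m$, there are $\delta>0$ and an integer $n_0$ with the following property. For arbitrarily large $\Delta$, there are a simple $\Delta$-regular graph on $2n_0\Delta$ nodes and a function $\mu:V\to[-1,1]$ such that:

1. $\|\mu\|_1\le Cm/\Lambda(K,m)$.
2. Every node $v$ has depths $t,t'\in\{1,\dots,K\}$ with $P^t\mu(v)\ge m+\delta$ and $P^{t'}\mu(v)\le-m-\delta$.

*Proof.* Choose the largest $k\ge1$ for which $T=4^{k+1}$ satisfies $2T\le K$ and $8mT^T\le1$. Since $k+1$ fails one of these conditions, $\Lambda(K,m)\le Ck$. Take the chain of Lemma B.5 and put $f=8mF$. If no such $k$ exists, then $\Lambda(K,m)\le C$, and we take a one-state chain with $f=2m$.

Call the chosen chain $(P_0,\pi_0)$. In both cases $0\le f\le1$ and $\|f\|_1\le Cm/\Lambda$. Every state has two consecutive depths in $\{1,\dots,K\}$ at which $P_0^tf\ge m+\delta$, where $\delta=(8e^{-2}-1)m>0$.

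Choose $n_0$ so that every $n_0\pi_0(a)$ is a positive integer, and choose $\Delta$ so that every $\Delta P_0(a,b)$ is an integer. For each state $a$ and sign $s$, create a block $(a,s)$ of $n_0\pi_0(a)\Delta$ nodes. Join $(a,+)$ to $(b,-)$ by a simple bipartite graph with degrees $\Delta P_0(a,b)$ and $\Delta P_0(b,a)$ on its two sides. Such a graph exists: detailed balance makes the edge counts agree, and every block has at least $\Delta$ nodes, so neighbors can be assigned cyclically.

The resulting graph is $\Delta$-regular. Put $\mu=s\,f(a)$ on block $(a,s)$. Then $\|\mu\|_1=\|f\|_1$, and $P^t\mu=(-1)^ts\,P_0^tf(a)$ on that block. The two consecutive depths supply both signs. ∎

**Proof of Theorem 3.1(b).** Take $f=|\mu|$ in Lemma B.6. ∎

**Proof of Corollary 3.3.** Put $f(v)=\|X_v\|$. By the triangle inequality and induction over layers, the logit vector of the depth-$t$ expert at $v$ has norm at most $P^tf(v)$. A logit gap of $m$ forces this norm to be at least $m/2$. Apply (2) at level $m/2$, and note that $\Lambda(K,m/2)\le2\Lambda(K,m)$.

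For the converse, take the scalar features $X=\mu$ from Lemma B.6 and the logits $(P^t\mu,0)$. ∎

### B.3 Proof of Theorem 3.4

(a) Let $g\ge0$ and $b_k=\exp(\exp(2^k))$. Write $g=\sum_{k\ge0}g_k$, where $g_0=g\,1\{g\le b_0\}$ and $g_k=g\,1\{b_{k-1}<g\le b_k\}$ for $k\ge1$. Let $m_k$ be proportional to $2^{-(\alpha-1)k}$, with $\sum_km_k=1$.

Apply (2) to $g_k/b_k$ at level $m_k/b_k$. This gives

$$\pi\Big\{\sup_tP^tg_k>m_k\Big\}\le C\log\log(8b_k/m_k)\,\frac{\|g_k\|_1}{m_k}\le C_\alpha2^{\alpha k}\|g_k\|_1.$$

On the support of $g_k$ we have $\log\log(16+g)\ge2^{k-1}$. Summing over $k$ yields

$$\pi\Big\{\sup_tP^tg>1\Big\}\le C_\alpha\int\Phi_\alpha(g)\,d\pi.$$

Fix $\varepsilon>0$ and take $g=\varepsilon^{-1}|f|\,1\{|f|>b\}$. The right side tends to zero as $b\to\infty$. The even iterates of the bounded function $f\,1\{|f|\le b\}$ converge almost everywhere by Rota's theorem. So the upper and lower limits of $P^{2t}f$ are finite and differ by at most $2\varepsilon$ almost everywhere. Let $\varepsilon\to0$.

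(b) For $j\ge1$, take the chain and function $F_j$ of Lemma B.5 with $k=2^j$. Run all these chains independently and simultaneously. The product kernel is reversible for the product measure.

Put $f=\sup_j\,jF_j$. Since $\log\log(16+j\|F_j\|_\infty)\le C2^j$, for $0\le\alpha<1$ we have

$$\int\Phi_\alpha(f)\,d\pi\le\sum_j\int\Phi_\alpha(jF_j)\,d\pi\le C\sum_jj\,2^{(\alpha-1)j}<\infty.$$

One of the two depths in Lemma B.5 is even. Hence $\sup_tP^{2t}f\ge je^{-2}$ for every $j$. ∎

### B.4 Proof of Theorem 4.1

(a) Let $\hat y$ be the prediction, with the convention $\operatorname{sign}(0)=1$. For real $a,b$ we have $a\operatorname{sign}(b)\ge|a|-2|a-b|$. By self-adjointness,

$$\mathbb E\langle y,\hat y\rangle=\mathbb E\big\langle P^ry,\operatorname{sign}(P^rx)\big\rangle\ge\|P^ry\|_1-2\nu.$$

Put $f=|P^ry|$. If $h_t(v)\ge(1+m)/2$ for some $t\in\mathcal T$, then $P^{t-r}f(v)\ge|P^ty(v)|\ge m$. Applying (2) with depth set $\mathcal T-r$ gives

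$$\|P^ry\|_1\ge\frac{\rho\,m}{C\,\Lambda(K,m)}.$$

Accuracy equals $(1+\langle y,\hat y\rangle)/2$, which proves the main bound.

On a simple $\Delta$-regular graph with $r\ge1$, every entry of $P^r$ is at most $1/\Delta$. Thus $P^r\xi(v)$ has variance at most $1/\Delta$, and $\nu\le\sigma/\sqrt\Delta$.

(b) Take the graph of Lemma B.6, and draw independent labels with $\mathbb Ey_v=\mu(v)$. By Hoeffding's inequality, the event

$$E=\{\|Py-P\mu\|_\infty\le\delta\}$$

fails with probability at most $4n_0\Delta\,e^{-\Delta\delta^2/2}$, which tends to zero as $\Delta\to\infty$.

On $E$ we have $\|P^ty-P^t\mu\|_\infty\le\delta$ for every $t\ge1$. Whatever the value of $y_v$, one of the two depths in Lemma B.6 then satisfies $y_vP^ty(v)\ge m$. So $\rho=1$ on $E$.

Now fix a predictor and a node $v$. Condition on the predictor's random seed and on the labels and scores of all other nodes. These are independent of $(y_v,x_v)$, and the prediction becomes a function $g(x_v)\in\{\pm1\}$. Put $g_\pm=\mathbb E[g(x_v)\mid y_v=\pm1]$. Then

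$$\mathbb E[y_v\,g(x_v)]=\frac{g_+-g_-}2+\mu(v)\,\frac{g_++g_-}2\le\frac1\sigma+|\mu(v)|,$$

because $N(1,\sigma^2)$ and $N(-1,\sigma^2)$ are within $1/\sigma$ in total variation.

Averaging over $v$ gives $\mathbb E\langle y,\hat y\rangle\le\|\mu\|_1+1/\sigma$. Since $\langle y,\hat y\rangle\ge-1$, some labeling in $E$ satisfies

$$\mathbb E[\langle y,\hat y\rangle\mid y]\le\frac{\|\mu\|_1+1/\sigma+\Pr(E^c)}{\Pr(E)}\le2\|\mu\|_1+\frac2\sigma$$

once $\Delta$ is large. On that labeling, the expected accuracy is at most $\frac12+Cm/\Lambda(K,m)+1/\sigma$. ∎
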